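# Optimal rates for learning a monotone relationship from independent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, at a point, of a monotone function $h$ in the model $Y=h(X)+\epsilon$, when the samples of $X$ and $Y$ are collected independently. Carpentier and Schlüter bounded the error of quantile matching for Hölder $h$, assuming that the distribution function of $h(X)$ can be estimated. We remove this assumption and determine the minimax error for every Hölder exponent. For ordinary smooth noise we obtain its exact order in both sample sizes and in the confidence level. For supersmooth noise we obtain its exact asymptotic value. The estimators match local polynomials instead of quantiles. Under ordinary smooth noise and smoothness above one, quantile matching loses a power of the sample size, whatever deconvolution method it uses.

## 1 Introduction

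A tax office records incomes, a land registry records house prices, and no file contains both. Suppose that the price $Y$ depends on the income $X$ through
$$Y=h(X)+\epsilon,$$
where $h$ is non-decreasing and the law of the noise $\epsilon$ is known. Carpentier and Schlüter [2] observed that $h$ can then be learned from the two separate files. If $F$ and $F_h$ are the distribution functions of $X$ and $h(X)$, then $h=F_h^{-1}\circ F$. Their procedure, MatchMerge, replaces $F$ by its empirical version $\hat F$ and $F_h$ by a deconvolution estimator $\hat F_h$. Their main result (Theorem 3.2 in [2]) states that if $h$ is $(\alpha,L)$-Hölder and $F^{-1}$ is $(\beta,M)$-Hölder locally, then with high probability
$$|\hat h(u)-h(u)|\le LM^\alpha(\psi+\phi)^{\alpha\beta}.\tag{1}$$
Here $\phi$ is the error of $\hat F$, and $\psi$ is the error of $\hat F_h$, which is assumed to be given.

The Hölder conditions do not make $\psi$ small. The constant links $h\equiv\pm\varepsilon$ satisfy them and become indistinguishable as $\varepsilon\to0$, while their values of $F_h(0)$ differ by one. So (1) gives no rate over the Hölder class. It also says nothing about optimality, or about smoothness $\alpha>1$.

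Later work has mostly treated integrated losses. Rigollet and Weed [13] found the rate $\log\log n/\log n$ for bounded links and shuffled data, which is minimax for Gaussian noise. Balabdaoui, Doss and Durot [1] proved the $L_1$ bound $n^{-1/(4\kappa+2)}$ for independent samples and ordinary smooth noise of order $\kappa$; see also [5] for the related Wasserstein deconvolution problem. Durot and Mukherjee [6] found $L_1$ minimax rates for supersmooth noise.

The closest pointwise results concern deconvolution of distribution functions and quantiles [3, 4, 8, 10]. Dattner, Reiß and Trabs [4] show, for $\kappa>1/2$, that the minimax rate for a quantile is $n^{-(s+1)/(2s+2\kappa+1)}$ if the latent density is bounded, locally $s$-Hölder and positive at the quantile. In our model the latent density at $h(x)$ is $F'(x)/h'(x)$. These conditions therefore fail in general when the design density is rough or $h'$ vanishes.

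In this paper we solve the pointwise problem under the Hölder conditions alone. The main idea is to test a candidate polynomial for $h$ directly against the two samples, at a resolution adapted to its slope. This exploits the smoothness of $h$ even when the law of $h(X)$ has none. Consider Laplace noise, a twice differentiable link, a design density bounded below and two samples of size $n$. The minimax rate is $n^{-1/4}$, and it is $n^{-2/7}$ where the slope is bounded away from zero. No version of MatchMerge does better than $n^{-1/5}$. For $\mathcal N(0,\sigma^2)$ noise, the minimax error is
$$(1+o(1))\,\frac{\sigma\log\log n}{2\alpha\beta\sqrt{\log n}},$$
so the product $\alpha\beta$, an exponent in (1), affects only the constant.

Section 2 describes the setting. Section 3 gives the procedure and the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2 Setting

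### 2.1 Presentation of the model

The variable $X$ has an unknown distribution function $F$, which has a density. The function $h:\mathbb R\to\mathbb R$ is unknown and non-decreasing. The noise $\epsilon$ is independent of $X$, is integrable, and has a known density $\xi$. We write $f^*(t)=\int e^{ity}f(y)\,dy$.

Fix $u\in\mathbb R$, $\alpha>0$, $\beta\in(0,1]$, $L>0$ and $M\ge100$. Let $\ell_\alpha=\lceil\alpha\rceil-1$.

**Assumption 2.1 (Hölder class).** For all $u-1\le x\le x'\le u+1$,
$$|h^{(\ell_\alpha)}(x')-h^{(\ell_\alpha)}(x)|\le L(x'-x)^{\alpha-\ell_\alpha},\qquad F(x')-F(x)\ge\Big(\frac{x'-x}{M}\Big)^{1/\beta}.$$
If $\alpha>1$, then also $h'\le L$ on $[u-1,u+1]$.

Let $\mathcal P$ be the set of such pairs $(h,F)$. For $\alpha>1$, let $\mathcal P_\lambda$ be the subset where $h'(u)\ge\lambda$.

**Remark on the class.** The condition on $F$ says that $F^{-1}$ is $(\beta,M)$-Hölder, so for $\alpha\le1$ these are the conditions of [2] on a fixed neighbourhood. The bound $M\ge100$ is used only for the lower bounds. It can always be arranged by shrinking the neighbourhood and rescaling $x$.

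### 2.2 Data

We observe an i.i.d. sample $\mathbf X=(X_1,\dots,X_m)$ from $F$, and an independent i.i.d. sample $\mathbf Y=(Y_1,\dots,Y_n)$ from the law of $h(X)+\epsilon$. If discrete contextual variables are available, as in [2], the results apply within each matched cell. We write $\mathbb P_mg=m^{-1}\sum_ig(X_i)$.

**Objective: determine the minimax error at level $\delta$,**
$$\mathcal R(\mathcal P)=\inf\Big\{r:\ \text{some estimator satisfies }\sup_{(h,F)\in\mathcal P}\mathbb P\big(|\hat h(u)-h(u)|>r\big)\le\delta\Big\}.$$

## 3 Methods and results

### 3.1 Main procedure and results

Fix a degree $\ell\ge0$, and let $A=A(\ell)$ be the constant of Lemma A.2. Fix a non-decreasing $C^\infty$ function $\Phi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $\Phi'\ge1/2$ on $[-3/4,3/4]$. A *grid pair* $(a,w)$ consists of a resolution $w\in2^{\mathbb Z}$ and a location $a\in\frac w2\mathbb Z$. Put
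$$\Phi_{a,w}(y)=\Phi\big((y-a)/w\big),\qquad\theta(a,w)=\mathbb E\,\Phi_{a,w}(h(X)).$$

**Assumption 3.1 (Deconvolution at a given resolution).** There are statistics $\hat\theta(a,w)$ and a known non-increasing function $\psi$ such that, with probability at least $1-\delta$,
$$|\hat\theta(a,w)-\theta(a,w)|\le\psi(w)\quad\text{for all grid pairs with }|a-h(u)|\le Aw.$$

Subsection A.1 constructs such statistics for ordinary smooth noise, with no condition on the law of $h(X)$.

Given a window $B=[u-b,u+b]$ and an accuracy $r>0$, consider polynomials $P$ of degree at most $\ell$. Let $W(P)=\max_BP-\min_BP$. Call $P$ *$r$-monotone* if $P(x)\le P(x')+2r$ for all $x\le x'$ in $B$. Define on $\mathbb R$ the envelopes
$$P^-(x)=\sup_{x'\in B,\,x'\le x}P(x')-r,\qquad P^+(x)=\inf_{x'\in B,\,x'\ge x}P(x')+r,$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

Let $p(b)$ be the smallest $F$-mass of a closed subinterval of $B$ of length $b/A$. Let $\hat p(b)$ be the same quantity for $\hat F$. Set
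$$\operatorname{tol}(P)=\frac{\hat p(b)}{50}\cdot\frac r{r+W(P)},$$
$$\mathcal T(P)=\Big\{\text{grid pairs }(a,w):\ w\ge\frac{r+W(P)}A,\ \ |a-P(u)|+r\le Aw\Big\}.$$
We say that $P$ is *accepted at $(b,r)$* if $\hat p(b)>0$, $P$ is $r$-monotone, and for all $(a,w)\in\mathcal T(P)$,
$$\mathbb P_m\Phi_{a,w}(P^-)-\operatorname{tol}(P)\le\hat\theta(a,w)\le\mathbb P_m\Phi_{a,w}(P^+)+\operatorname{tol}(P).\tag{2}$$
The procedures search over polynomials with rational coefficients, so all choices can be made measurable. Let $\phi=\sqrt{\log(2/\delta)/(2m)}$.

> **Algorithm 1: The procedure PolyMatch**
>
> **Input:** $\mathbf X$, the statistics $\hat\theta$, the function $\psi$, the level $\delta$ and the degree $\ell$.
>
> **Main procedure:** For each $r\in2^{\mathbb Z}$, find the smallest $b\in2^{\mathbb Z}$ for which some $P$ is accepted at $(b,r)$ and satisfies
> $$\operatorname{tol}(P)\ge\phi+\psi\big((r+W(P))/A\big).\tag{3}$$
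> Set $J_r=[P(u)-41r,\,P(u)+41r]$, or $J_r=\emptyset$ if there is no such $b$.
>
> **Output:** a point $\hat h(u)$ that lies in every non-empty set $\bigcap_{r'\ge r}J_{r'}$.

The possible values of $b$ are bounded away from zero, because $\hat p(b)>0$ forces two distinct sample points into $B$. The output exists because the sets are nested and compact. The last step is the interval version of Lepski's method due to Goldenshluger and Nemirovski [9]. Multiscale tests were used in deconvolution, for inference on shape, in [14].

The first theorem needs no regularity. Let $\omega(b)=h(u+b)-h(u-b)$, and let $E(b)$ be the uniform distance on $B$ from $h$ to the polynomials of degree at most $\ell$.

**Theorem 3.1.** *Let $h$ be non-decreasing and let Assumption 3.1 hold. With probability at least $1-2\delta$, PolyMatch satisfies $|\hat h(u)-h(u)|\le164\,r$ for every $r>0$ such that, for some $b\in2^{\mathbb Z}$,*
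$$E(b)<r\qquad\text{and}\qquad\phi+\psi\Big(\frac{r+\omega(b)}{3A}\Big)\le\frac{p(b)}{200}\cdot\frac r{r+\omega(b)}.\tag{4}$$

The proof is in Subsection A.2. To compare with (1), suppose that $\|\hat F_h-F_h\|_\infty\le\psi$. Then $\hat\theta(a,w)=\int\Phi'_{a,w}(1-\hat F_h)$ satisfies Assumption 3.1 with a constant function $\psi$. For $\alpha\le1$, the choice $\ell=0$, $r=2Lb^\alpha$ and $b\asymp M(\psi+\phi)^\beta$ gives (1) up to an absolute constant.

### 3.2 Special case of ordinary smooth noise: minimax rates

**Assumption 3.2.** For some $\kappa,C_\xi>0$ and all $t$,
$$C_\xi^{-1}(1+|t|)^{-\kappa}\le|\xi^*(t)|\le C_\xi(1+|t|)^{-\kappa},\qquad|(\xi^*)'(t)|\le C_\xi(1+|t|)^{-\kappa-1}.$$
If $\kappa=1$, then also $\xi\le C_\xi$.

The Fourier conditions are those of [4]. The assumption holds for Laplace noise with $\kappa=2$, and for Gamma noise of shape $\kappa$. A known translation of the noise plays no role. Define
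$$\nu=\max(\kappa,\,2\kappa-1),\qquad\rho(s)=2+\frac2{\alpha\beta}+\max\Big\{s-2,\ \frac{s-2}{\alpha\vee1}\Big\}.$$

**Theorem 3.2.** *Let Assumption 3.2 hold, let $\delta\le1/8$, and let $m,n\ge C\log(1/\delta)$. Then*
$$\mathcal R(\mathcal P)\asymp\Big(\frac{\log(1/\delta)}n\Big)^{1/\rho(\nu)}+\Big(\frac{\log(1/\delta)}m\Big)^{1/\rho(0)}.$$
*If $\alpha>1$ and $\lambda>0$ is a small enough constant, the same holds for $\mathcal R(\mathcal P_\lambda)$ with $\rho$ replaced by*
$$\rho_+(s)=2+\frac2{\alpha\beta}+\frac{s-2}\alpha.$$
*PolyMatch with any $\ell\ge\ell_\alpha$ uses none of $\alpha,\beta,L,M,\lambda$. With probability at least $1-2\delta$, it attains these bounds with $\log(1/\delta)+\log\log n$ in the first numerator. No constant depends on $m$, $n$ or $\delta$.*

The proof is in Subsections A.3 to A.5. The next result, proved in Subsection A.5, applies to MatchMerge with any deconvolution estimator.

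**Proposition 3.1.** *Under the conditions of Theorem 3.2, let $\alpha>1$, and let $\hat h(u)$ be a function of $\mathbf Y$ and $\hat F(u)$. There is a pair in $\mathcal P$, with $h$ affine, such that with probability larger than $\delta$,*
$$|\hat h(u)-h(u)|\ge c\,\big(\log(1/\delta)/n\big)^{1/(\nu+2/\beta)}.$$

Since $\rho(\nu)<\nu+2/\beta$ for every $\alpha>1$, the loss is a power of $n$ when $m\ge n$.

**Remark on the exponents.** Two $\alpha$-smooth links that differ by $r$ at $u$ differ by that order over a window of width $r^{1/\alpha}$. The area between the two distribution functions of $h(X)$ is then at least of order $r^{1+1/(\alpha\beta)}$. This area is spread over a range $w$ of responses, with $r\lesssim w\lesssim r^{1/(\alpha\vee1)}$. It can be estimated with error $n^{-1/2}w^{1-\nu/2}$. So flat links are the hardest when $\kappa>3/2$, and steep links are the hardest when $\kappa<3/2$.

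### 3.3 Special case of supersmooth noise: the exact constant

**Assumption 3.3.** The function $\xi^*$ does not vanish, and for some $\gamma,\kappa>0$, as $|t|\to\infty$,
$$|\xi^*(t)|=e^{-(\gamma+o(1))|t|^\kappa},\qquad|(\xi^*)'(t)|\le e^{-(\gamma+o(1))|t|^\kappa}.$$

**Theorem 3.3.** *Let Assumption 3.3 hold and fix $\delta\in(0,1/2)$. If $n\to\infty$ and $\log m/\log\log n\to\infty$, then*
$$\mathcal R(\mathcal P)=\frac{1+o(1)}{\alpha\beta}\cdot\frac{\log T_n}{T_n},\qquad T_n=\Big(\frac{\log n}{2\gamma}\Big)^{1/\kappa}.$$

The proof is in Subsection A.6. The estimator is a variant of (2) that uses $\alpha$, $\beta$ and $L$. The constant reflects a classical fact: functions of exponential type $T$ approximate a step outside $[-w,w]$ with error roughly $e^{-Tw}$ (see Eremenko and Yuditskii [7]). We prove the versions that we need.

## 4 Examples

Let $\beta=1$ and $m\ge n$, and fix $\delta$. The first column of rates is the lower bound of Proposition 3.1. The others are minimax rates from Theorem 3.2.

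| Noise | Quantile matching, at best | $\mathcal P$, $\alpha=2$ | $\mathcal P_\lambda$, $\alpha=2$ | $\mathcal P$, limit as $\alpha\to\infty$ |
|---|---|---|---|---|
| Gamma, $\kappa=1/2$ | $n^{-2/5}$ | $n^{-4/9}$ | $n^{-4/9}$ | $n^{-1/2}$ |
| Exponential, $\kappa=1$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| Laplace, $\kappa=2$ | $n^{-1/5}$ | $n^{-1/4}$ | $n^{-2/7}$ | $n^{-1/3}$ |

For $\kappa\ge1$ the rate on $\mathcal P_\lambda$ is $n^{-\alpha/(2\alpha+2\kappa-1)}$. This is the rate of [4] for a latent density of smoothness $\alpha-1$. Here it holds although that density may be discontinuous and unbounded.

For Gaussian noise, $T_n=\sqrt{\log n}/\sigma$, and Theorem 3.3 gives the formula in the Introduction. It exceeds the $L_1$ rate $(\log n)^{-1/2}$ of [6] by a factor of order $\log\log n$, however smooth the link is.

## Conclusion

Local Hölder conditions on the link and on the design quantiles are enough to learn a monotone relationship from independent samples, and we have determined how accurately this can be done. The results assume a known noise law, and we have not studied the computational cost of the estimators. The lower bounds use that $h$ is unrestricted away from $u$; under a global bound on $h$, as in [13], Gaussian noise may allow faster rates.

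## A Proofs and technical results

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed parameters. Besides Bernstein's inequality, we use the following classical facts.

- **DKW inequality** [11]: $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2mx^2}$. By integration by parts, $|\mathbb P_mg-\mathbb Eg(X)|$ is at most $\|\hat F-F\|_\infty$ times the total variation of $g$. The same holds for $\mathbf Y$.
- **Carlson's inequality:** $\|f\|_1\le C\|f^*\|_2^{1/2}\|(f^*)'\|_2^{1/2}$.
- **Esseen's inequality:** $\sup_y\mathbb P(\epsilon\in[y,y+s])\le Cs\int_{|t|\le1/s}|\xi^*(t)|\,dt$.
- **Markov's inequality for polynomials:** with $\ell_0=(\ell+1)^2$, a polynomial of degree at most $\ell$ satisfies $\max_B|P'|\le\ell_0b^{-1}\max_B|P|$. Hence also $\max_B|P'|\le\ell_0W(P)/b$.

### A.1 Existence of the deconvolution statistics

**Lemma A.1.** *Under Assumption 3.2 there are statistics $\hat\theta(a,w)$ such that, for every law of $h(X)$ and every $x>0$:*

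1. *$\mathbb P(|\hat\theta(a,w)-\theta(a,w)|>x)\le2\exp(-cnx^2w^\nu)$ for each grid pair with $w<1$;*
2. *$\mathbb P(\sup_{w\ge1,\,a}|\hat\theta(a,w)-\theta(a,w)|>x)\le2\exp(-cnx^2)$.*

*For $\delta\le1/8$, Assumption 3.1 holds with*
$$\psi(w)=C\sqrt{(1\vee w^{-\nu})\big(\log(1/\delta)+\log\log(3+1/w)\big)/n}.\tag{5}$$

*Proof.* We construct $k_w$ with $\mathbb Ek_w(y+\epsilon)=\Phi(y/w)$ for all $y$. We let $\hat\theta(a,w)$ be $n^{-1}\sum_jk_w(Y_j-a)$, truncated to $[0,1]$. Truncation reduces the error and lets us assume $x\le1$.

For $w\ge1$, define $k_w$ by $k_w(-\infty)=0$ and $(k_w')^*(t)=(\Phi')^*(wt)/\xi^*(-t)$. This transform has $L_2$ norm at most $Cw^{-1/2}$, and its derivative has $L_2$ norm at most $Cw^{1/2}$. Hence $\|k_w'\|_1\le C$. The required identity follows from Fubini's theorem, and part 2 from the DKW inequality.

Let $\Upsilon(y)=\Phi(y)-\Phi(y/2)$, which is smooth and compactly supported. For dyadic $s<1$, define $d_s$ by $d_s^*(t)=s\Upsilon^*(st)/\xi^*(-t)$, so that $\mathbb Ed_s(y+\epsilon)=\Upsilon(y/s)$. For $w<1$, the function $k_w=k_1+\sum_{w\le s<1}d_s$ then has the required mean.

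We have $|1/\xi^*|\le C(1+|t|)^\kappa$ and $|(1/\xi^*)'|\le C(1+|t|)^{\kappa-1}$. Since $\kappa>0$, this gives $\|d_s^*\|_1\le Cs^{-\kappa}$ and $\|(d_s^*)'\|_1\le Cs^{1-\kappa}$. Therefore
$$|d_s(y)|\le Cs^{-\kappa}(1+|y|/s)^{-1}.$$
Every interval of length $s$ contains $Y_1$ with probability at most $Cs^{\kappa\wedge1}$. This follows from Esseen's inequality if $\kappa\ne1$, and from the boundedness of $\xi$ if $\kappa=1$. Summing over such intervals gives
$$\mathbb Ed_s(Y_1-a)^2\le Cs^{-2\kappa+\kappa\wedge1}=Cs^{-\nu}.$$
By Minkowski's inequality, $\mathbb Ek_w(Y_1-a)^2\le Cw^{-\nu}$. Also $\|k_w\|_\infty\le Cw^{-\kappa}\le Cw^{-\nu}$. Bernstein's inequality gives part 1.

Assumption 3.1 involves at most $4A+1$ pairs at each resolution $2^{-j}$. A union bound over $j\ge1$, together with part 2, gives (5). ∎

### A.2 Proof of Theorem 3.1

We begin with two lemmas.

**Lemma A.2 (Separation of polynomials).** *There is $A=A(\ell)\ge2$ with the following property. Let $P_1,P_2$ be $r$-monotone, with $D:=\max_B|P_1-P_2|\ge40r$. After possibly exchanging them, there is $(a,w)\in\mathcal T(P_1)\cap\mathcal T(P_2)$ such that*
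$$\mathbb P_m\big[\Phi_{a,w}(P_2^-)-\Phi_{a,w}(P_1^+)\big]\ge\tfrac{50}{24}\max_i\operatorname{tol}(P_i).$$

*Proof.* Write $W_i=W(P_i)$ and $R=D+W_1+W_2$. Since $|W_1-W_2|\le2D$, we have $R\le3(D+W_i)$ for both $i$.

By equivalence of norms on polynomials modulo constants, there is $c_2=c_2(\ell)>0$ such that the oscillation of any $P$ on any subinterval of $B$ of length $b/(4\ell_0)$ is at least $c_2W(P)$. Put $c_1=\min(c_2,1/8)/12$ and $A=2\ell_0/c_1$.

*Choice of the pair.* We may assume that $P_2-P_1=D$ at some point of $B$. By Markov's inequality, $P_2-P_1\ge D/2$ on an interval $[x_0,x_1]\subset B$ of length $b/(2\ell_0)$. Let $x_*$ be its midpoint, $\bar P=(P_1+P_2)/2$ and $y_*=\bar P(x_*)$.

On $[x_0,x_*]$ the values of $P_1$ lie between $P_1(x_0)-2r$ and $P_1(x_*)+2r$. So $P_1(x_*)-P_1(x_0)\ge c_2W_1-4r$, and
$$y_*-(P_1(x_0)+r)\ge D/4+c_2W_1-5r\ge D/8+c_2W_1\ge4c_1R.$$
In the same way, $(P_2(x_1)-r)-y_*\ge4c_1R$. Choose a grid pair with $c_1R\le w<2c_1R$ and $|a-y_*|\le w/4$. Then
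$$P_1(x_0)+r\le a-w,\qquad a+w\le P_2(x_1)-r.\tag{6}$$
The pair belongs to $\mathcal T(P_i)$, because $w\ge(r+W_i)/A$ and
$$|a-P_i(u)|+r\le w/4+D/2+W_i+r\le w/4+R\le Aw.$$

*The difference is non-negative on $\mathbb R$.* For $x<x_0$, (6) gives $\Phi_{a,w}(P_1^+(x))=0$. For $x>x_1$, it gives $\Phi_{a,w}(P_2^-(x))=1$. For $x\in[x_0,x_1]$,
$$P_1^+(x)\le P_1(x)+r\le\bar P(x)-D/8,\qquad P_2^-(x)\ge P_2(x)-r\ge\bar P(x)+D/8.$$

*The difference is large on an interval.* Let $|x-x_*|\le b/(2A)$. Then $x\in[x_0,x_1]$, and Markov's inequality gives $|\bar P(x)-y_*|\le c_1R/4\le w/4$. So $|\bar P(x)-a|\le w/2$. Since $\Phi'\ge1/2$ on $[-3/4,3/4]$, the difference at $x$ is at least
$$\min\Big(\frac D{8w},\frac14\Big)\ge\frac D{8R}\ge\frac D{24(D+W_i)}\ge\frac r{24(r+W_i)},\qquad i=1,2.$$
This interval has empirical mass at least $\hat p(b)$. ∎

Suppose that $\max_B|h-P_0|\le r$. Since $h$ is non-decreasing, $P_0$ is $r$-monotone and $P_0^-\le h\le P_0^+$ on $\mathbb R$. The function $\Phi_{a,w}\circ h$ has total variation at most one. Hence, for all $(a,w)$,
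$$\mathbb P_m\Phi_{a,w}(P_0^-)-\|\hat F-F\|_\infty\le\theta(a,w)\le\mathbb P_m\Phi_{a,w}(P_0^+)+\|\hat F-F\|_\infty.\tag{7}$$

**Lemma A.3 (A good polynomial is accepted).** *Let $\max_B|h-P_0|\le r$. Put $v=r+\omega(b)$ and $\operatorname{tol}_0=p(b)r/(200v)$, and assume $p(b)>0$. Suppose that*
$$\|\hat F-F\|_\infty+|\hat\theta(a,w)-\theta(a,w)|\le\operatorname{tol}_0$$
*for all grid pairs with $w\ge v/(3A)$ and $|a-h(u)|\le Aw$. Then $P_0$ is accepted at $(b,r)$. Moreover $\operatorname{tol}(P_0)\ge\operatorname{tol}_0$ and $r+W(P_0)\ge v/3$.*

*Proof.* We have $|W(P_0)-\omega(b)|\le2r$, so $v/3\le r+W(P_0)\le3v$. Also $\hat p(b)\ge p(b)-2\operatorname{tol}_0\ge0.99\,p(b)$. Hence $\operatorname{tol}(P_0)\ge\operatorname{tol}_0$. The hypothesis covers every pair of $\mathcal T(P_0)$, so (7) implies (2). ∎

We now prove the theorem. Work on the event where Assumption 3.1 holds and $\|\hat F-F\|_\infty\le\phi$. It has probability at least $1-2\delta$. Let $(b,r)$ satisfy (4), and choose $P_0$ with rational coefficients and $\max_B|h-P_0|\le r$.

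Let $r'\ge r$ be dyadic. Then $(b,r')$ also satisfies (4). By Lemma A.3, $P_0$ is accepted at $(b,r')$ and satisfies (3). So at accuracy $r'$ the algorithm selects some $b'\le b$ and some $P$.

Suppose that $\max|P-P_0|\ge40r'$ on $[u-b',u+b']$. Apply Lemma A.2 to $P$ and $P_0$ at $(b',r')$. The resulting pair lies in $\mathcal T(P_0)$, so $|a-h(u)|\le Aw$. It lies in $\mathcal T(P)$, so $\phi+\psi(w)\le\operatorname{tol}(P)$ by (3). Whichever order the lemma gives, (2) for $P$ and (7) for $P_0$ yield
$$\tfrac{50}{24}\operatorname{tol}(P)\le\operatorname{tol}(P)+\psi(w)+\phi\le2\operatorname{tol}(P).$$
This is impossible, since $\operatorname{tol}(P)>0$.

Thus $h(u)\in J_{r'}$ for every dyadic $r'\ge r$. For the dyadic $r'\in[r,2r)$, the intersection $\bigcap_{r''\ge r'}J_{r''}$ is non-empty, so $\hat h(u)\in J_{r'}$. Hence $|\hat h(u)-h(u)|\le82r'\le164r$. ∎

### A.3 Proof of the upper bounds in Theorem 3.2

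Let $r$ be $C_1$ times the claimed rate, with $C_1$ large. Let $b$ be the largest dyadic number with $Lb^\alpha\le r/2$. Use the notation of Lemma A.3. The condition on $m$ and $n$ lets us assume $b\le1$ and $v\le1$.

The Taylor polynomial of $h$ at $u$, of degree $\ell_\alpha$, is within $r/2$ of $h$ on $B$. So $E(b)<r$, and we can choose a rational $P_0$ within $r$ of $h$ on $B$. We have
$$p(b)\ge\big(b/(AM)\big)^{1/\beta}\ge cr^{1/(\alpha\beta)},\qquad r\le v\le Cr^{1/(\alpha\vee1)}.$$
Therefore, for $s\in\{0,\nu\}$,
$$\operatorname{tol}_0^2\,v^s\ge cr^{2+2/(\alpha\beta)}v^{s-2}\ge cr^{\rho(s)}.\tag{8}$$
On $\mathcal P_\lambda$, Markov's inequality for the Taylor polynomial gives $\lambda\le\ell_0v/b$. Thus $v\asymp r^{1/\alpha}$, and (8) holds with $\rho_+$.

By the DKW inequality and Lemma A.1, the hypothesis of Lemma A.3 fails with probability at most
$$2\exp(-m\operatorname{tol}_0^2/2)+2\exp(-cn\operatorname{tol}_0^2)+2(4A+1)\sum_{j\ge0}\exp\big(-cn\operatorname{tol}_0^2v^\nu2^{j\nu}\big).$$
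By (8), this is at most $\delta$ when $C_1$ is large.

Let $\hat h(u)=P(u)$ for any $P$ accepted at $(b,r)$, and $\hat h(u)=0$ if there is none. If $P_1$ and $P_2$ are both accepted, (2) bounds the left side in Lemma A.2 by $\operatorname{tol}(P_1)+\operatorname{tol}(P_2)$. So they differ by less than $40r$ on $B$. When $P_0$ is accepted, it follows that $|\hat h(u)-h(u)|\le41r$.

For PolyMatch, include $\log\log n$ in the definition of $r$. Since $v\ge r\ge n^{-C}$, (5) and (8) imply (4) for large $C_1$. Theorem 3.1 then applies. ∎

### A.4 Construction of two hypotheses

All lower bounds use one construction. We perturb a distribution function and control the resulting monotone map by writing it as a flow, a device due to Moser [12]. Take $u=0$. For a smooth function $G$, put
$$\|G\|=\max_{0\le j\le\ell_\alpha+2}\ \sup_z\,(1+z^2)^2|G^{(j)}(z)|.$$

**Lemma A.4.** *For $\eta\in(0,1/2]$ there is a constant $c_0\in(0,1\wedge L]$ with the following property. Let $G$ be smooth and equal to $1$ on $[-1,1]$. Let $b,w,r>0$ and $q=b^{1/\beta}$ satisfy*
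$$r\le(1-\eta)w,\qquad r\le c_0b^\alpha,\qquad w\le c_0b^{\alpha\wedge1},\qquad q\|G\|\le c_0.$$
*Put $\mu=qr/w$.*

*(a) There are two pairs in $\mathcal P$ with the same $F$, whose links differ by at least $2r$ at $0$. Their densities $g_\pm$ of $Y$ and the difference $\Delta=g_+-g_-$ satisfy*
$$\Delta^*(t)=-2\mu\,(G')^*(wt)\,\xi^*(t),$$
$$\chi^2(g_+,g_-)\le C\min\big\{\|\Delta^*\|_2^2+\|(\Delta^*)'\|_2^2,\ \ \mu\|G\|\,\|\Delta\|_1\big\}.\tag{9}$$

*(b) There are two pairs in $\mathcal P$ with the same law of $Y$, whose links differ by at least $2r$ at $0$, and whose designs have $\chi^2$ divergence at most $C\mu^2\|G\|^2$.*

*If $\alpha>1$, all four links have slope at least $cw/b$ at $0$.*

*Proof.* Since $\|G\|\ge1$, the numbers $q$, $b$ and $w$ are small when $c_0$ is small. The constants below do not depend on $c_0$ once it is small enough.

*Step 1: a path of distributions.* Let $N=b^{-(\alpha\wedge1)}$. Let $\Theta$ be smooth with values in $[0,1]$, supported in $[-1,1]$, and equal to $1$ on $[-1+\eta,1-\eta]$. Let $f_0$ be $\varkappa$ times the average of the centred Cauchy densities with scales $1$, $1/w$ and $N$. Define
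$$H_0'=(\Theta/q+1/f_0)^{-1}.$$
Its integral is at most $1$ for $\varkappa=1$. It is at least $1$ for $\varkappa=2$, since each Cauchy law has mass at least $1/2$ outside $[-1,1]$. Choose $\varkappa\in[1,2]$ so that $H_0'$ is a density, with distribution function $H_0$.

The three scales are at least one, so $|f_0^{(j)}|\le C_jf_0$. Hence
$$|(1/f_0)^{(j)}|\le C_j/f_0\le C_j'(1+z^2).\tag{10}$$
For $|s|\le1$, put $H_s=H_0-s\mu G$. Since $\Theta G'=0$,
$$H_s'=H_0'\,(1-s\mu G'/f_0),\qquad|\mu G'/f_0|\le C\mu\|G\|\le1/50.\tag{11}$$
So $H_s$ is a smooth, strictly increasing distribution function. Using $0.98/(15\pi)>1/50$, we get
$$H_s'(z)\ge\frac q{50}\ \ \text{for }|z|\le2,\qquad H_s'(z)\ge\frac1{50N}\ \ \text{for }1<|z|\le2N.\tag{12}$$

*Step 2: the monotone maps.* Let $\tau_s=H_s^{-1}\circ H_0$. Differentiating $H_s\circ\tau_s=H_0$ in $s$, and using $\Theta G=\Theta$, gives
$$\partial_s\tau_s=V_s\circ\tau_s,\qquad V_s=\frac{\mu G}{H_s'}=\frac rw\cdot\frac{\Theta+qG/f_0}{1-s\mu G'/f_0}.$$
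By (10), (11) and $q\|G\|\le1$, the derivatives of $V_s$ of orders $0,\dots,\ell_\alpha+1$ are bounded by $Cr/w$. Differentiate the equation in $z$ and apply Gronwall's inequality. This gives
$$\|(\tau_s-\mathrm{id})^{(j)}\|_\infty\le Cr/w\quad(0\le j\le\ell_\alpha+1),\qquad c\le\tau_s'\le C.\tag{13}$$
The same bounds hold for $\tau_s^{-1}$, which is the backward flow.

On $[-r/w,r/w]$ we have $H_0'\le q$ and $G=1$. Thus $|H_0(\pm r/w)-H_0(0)|\le\mu$, and so
$$\tau_1(0),\ \tau_{-1}^{-1}(0)\ge r/w,\qquad\tau_{-1}(0),\ \tau_1^{-1}(0)\le-r/w.\tag{14}$$

*Step 3: the pairs.* Put $\zeta(x)=x/b$ if $\alpha\ge1$. If $\alpha<1$, put $\zeta(x)=\max(-1,\min(x/b,1))+Nx$. For $s=\pm1$, take
$$\text{(a)}\ \ (h,F)=(w\,\tau_s\circ\zeta,\ H_0\circ\zeta),\qquad\text{(b)}\ \ (h,F)=(w\,\tau_s^{-1}\circ\zeta,\ H_s\circ\zeta).$$
The separation at $0$ follows from (14), and the bound on the slope from (13).

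If $\alpha\le1$, then $\zeta$ is $(\alpha,4b^{-\alpha})$-Hölder on $[-1,1]$. So $h$ has Hölder constant at most $Cwb^{-\alpha}\le Cc_0$. If $\alpha>1$, then $h'\le Cw/b\le Cc_0$, and (13) gives
$$|h^{(\ell_\alpha)}(x)-h^{(\ell_\alpha)}(x')|\le Crb^{-\ell_\alpha}\min(1,|x-x'|/b)\le Cc_0|x-x'|^{\alpha-\ell_\alpha}.$$
For small $c_0$, these constants are at most $L$.

For $|x|<b$ we have $|\zeta|\le2$ and $\zeta'\ge1/b$. For $b<|x|\le1$ we have $1<|\zeta|\le2N$ and $\zeta'=N$. By (12), the design density satisfies, on $[-1,1]$,
$$F'\ge b^{1/\beta-1}/50\ \text{ everywhere},\qquad F'\ge1/50\ \text{ outside an interval of length }2b.\tag{15}$$
A subinterval of length $l\ge4b$ thus has mass at least $l/100$. One of length $l<4b$ has mass at least $(l/50)(l/4)^{1/\beta-1}$. Both bounds are at least $(l/100)^{1/\beta}$, so all pairs belong to $\mathcal P$.

*Step 4: the divergences.* In (b), $h(X)/w$ has distribution function $H_0$ for both signs, and the bound on the designs follows from (11).

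In (a), $h(X)$ has density $f_\pm(y)=w^{-1}H_{\pm1}'(y/w)$, which gives the formula for $\Delta^*$. By (11), $|f_+-f_-|\le C\mu\|G\|f_-$. Convolving with $\xi$ gives $|\Delta|\le C\mu\|G\|g_-$, and hence the second bound in (9).

The Cauchy component of scale $1/w$ gives $f_-(y)\ge c/(1+y^2)$ for $|y|>w$. Choose $R_0$ with $\mathbb P(|\epsilon|\le R_0)\ge3/4$. For small $c_0$, every interval of length $2w$ has noise probability at most $1/4$. So for every $y$, the event $\{|\epsilon|\le R_0,\ |y-\epsilon|>w\}$ has probability at least $1/2$. It follows that $g_-(y)\ge c/(1+y^2)$ on $\mathbb R$. Plancherel's theorem gives the first bound in (9). ∎

We also use the two-point bound [15, Theorem 2.2]. Suppose that two links differ by at least $2r$ at $u$, and that the laws of the data have Kullback–Leibler divergence at most $\mathsf K$. Then, for any estimator, one of the two hypotheses satisfies
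$$\mathbb P\big(|\hat h(u)-h(u)|\ge r\big)\ge\max\Big\{\tfrac14e^{-\mathsf K},\ \tfrac12\big(1-\sqrt{\mathsf K/2}\big)\Big\}.\tag{16}$$
The divergence of one observation is at most its $\chi^2$ divergence. If $\delta\le1/8$ and $\mathsf K\le\frac14\log(1/\delta)$, the right side of (16) exceeds $\delta$.

### A.5 Proof of the lower bounds in Theorem 3.2 and of Proposition 3.1

Fix $G\in C_c^\infty$, equal to $1$ on $[-1,1]$, whose moments of orders $0,\dots,\lceil\kappa\rceil$ vanish. Then $\Gamma=(G')^*$ is a Schwartz function with $|\Gamma(t)|\le C|t|^{\kappa+1}$ and $|\Gamma'(t)|\le C|t|^\kappa$ near $0$. By Assumption 3.2, a change of variables and Carlson's inequality,
$$\|\Delta^*\|_2\le C\mu w^{\kappa-1/2},\qquad\|(\Delta^*)'\|_2\le C\mu w^{\kappa+1/2},\qquad\|\Delta\|_1\le C\mu w^\kappa.$$
So (9) gives $\chi^2(g_+,g_-)\le C\mu^2\min(w^{2\kappa-1},w^\kappa)=C\mu^2w^\nu$.

Take $\eta=1/2$, a small $r$, and $b=(2r/c_0)^{1/\alpha}$. Every $w\in[2r,\,c_0b^{\alpha\wedge1}]$ is allowed in Lemma A.4. The divergence per observation is at most
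$$C\mu^2w^s\le Cr^{2+2/(\alpha\beta)}w^{s-2},$$
with $s=\nu$ for the sample $\mathbf Y$ in case (a), and $s=0$ for the sample $\mathbf X$ in case (b).

Choose $w=2r$ if $s\ge2$, and $w=c_0b^{\alpha\wedge1}$ otherwise. The bound becomes $Cr^{\rho(s)}$. By (16), case (a) gives $\mathcal R(\mathcal P)\ge c(\log(1/\delta)/n)^{1/\rho(\nu)}$, and case (b) gives $\mathcal R(\mathcal P)\ge c(\log(1/\delta)/m)^{1/\rho(0)}$.

For $\mathcal P_\lambda$, always choose $w=c_0b$. The slopes at $0$ are then bounded below by a constant, and the divergence is at most $Cr^{\rho_+(s)}$. This completes the proof of Theorem 3.2. ∎

For Proposition 3.1, carry out the construction with exponent $1$ in place of $\alpha$, and with $w=2r=c_0b$. For $s=\pm1$, put
$$h(x)=w\big(\tau_s(0)+x/b\big),\qquad F(x)=H_s\big(\tau_s(0)+x/b\big).$$
The links are affine with slope $c_0\le L$, and they differ by at least $2r$. Since $|\tau_s(0)|\le C$ and $N=1/b$, (12) gives (15) for small $b$. So both pairs belong to $\mathcal P$, for every $\alpha>1$.

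The densities of $Y$ are again $g_\pm$, with $\chi^2(g_+,g_-)\le Cr^{\nu+2/\beta}$. Moreover $F(0)=H_0(0)$ for both signs, so $\hat F(0)$ has the same law under both hypotheses. Apply (16) to the data $(\mathbf Y,\hat F(0))$. ∎

### A.6 Proof of Theorem 3.3

Fix $\eta\in(0,1/2)$. Constants may depend on $\eta$, which tends to zero at the end.

**Lemma A.5 (A flat function without low frequencies).** *For $S\ge1$ there is a smooth $G$, equal to $1$ on $[-1,1]$, such that $(G')^*=0$ on $[-S,S]$ and $\|G\|\le CS^{\ell_\alpha+3}e^S$.*

*Proof.* Let $d=1+1/S$. Let $\varsigma(z)=\sqrt{d^2-z^2}$ be the principal branch on the upper half-plane, extended continuously to $\mathbb R$. We have $\operatorname{Re}\varsigma(z)\ge\operatorname{Im}z$, because
$$2(\operatorname{Re}\varsigma)^2=|d^2-z^2|+d^2-\operatorname{Re}z^2\ge|z|^2-\operatorname{Re}z^2=2(\operatorname{Im}z)^2.$$
So the analytic function $\Psi=e^{-S\varsigma}(1+\varsigma)^{-6}$ satisfies $|\Psi(z)|\le Ce^{-S\operatorname{Im}z}(1+|z|)^{-6}$. By Cauchy's theorem, $\Psi^*(t)=0$ for $t\ge-S$. Hence the Fourier transform of $\operatorname{Im}\Psi$ vanishes on $[-S,S]$. Also $\operatorname{Im}\Psi=0$ on $[-d,d]$.

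Put $G_0(x)=\int_x^\infty\operatorname{Im}\Psi$. It is constant on $[-d,d]$. Since $\int_{\mathbb R}\operatorname{Im}\Psi=0$, we have $|G_0(x)|\le C(1+|x|)^{-5}$. Rotating the contour to the imaginary axis gives
$$G_0(0)=\int_0^\infty\frac{e^{-S\sqrt{d^2+y^2}}}{\big(1+\sqrt{d^2+y^2}\big)^6}\,dy\ge\frac{ce^{-S}}S,$$
where the bound comes from the range $y\le1/S$. Let $G$ be the convolution of $G_0/G_0(0)$ with a fixed smooth, compactly supported density, rescaled to have support in $[-1/S,1/S]$. Each derivative costs a factor $CS$. ∎

**Lower bound.** Put
$$T=(1+\eta)T_n,\qquad w=\frac{(1-\eta)\log T}{\alpha\beta T},\qquad r=(1-\eta)w,\qquad b=(w/c_0)^{1/\alpha}.$$
Take $G$ from Lemma A.5 with $S=Tw$. Then $q\|G\|\le T^{-\eta/(\alpha\beta)+o(1)}$, so Lemma A.4(a) applies for large $n$.

The function $t\mapsto\mu(G')^*(wt)$ vanishes on $[-T,T]$. This function and its derivative are bounded by $C\mu\|G\|\le C$. By (9),
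$$\chi^2(g_+,g_-)\le C\int_{|t|\ge T}\big(|\xi^*|^2+|(\xi^*)'|^2\big)\le e^{-(2\gamma+o(1))T^\kappa}=o(1/n).$$
By (16), $\mathcal R(\mathcal P)\ge r$ for large $n$.

**Upper bound.** Now take $\ell=\ell_\alpha$ and
$$T=(1-\eta)T_n,\qquad w=\frac{(1+\eta)\log T}{\alpha\beta T},\qquad S=Tw,\qquad r=\eta w,\qquad b=\Big(\frac r{2L}\Big)^{1/\alpha}.$$

*Step 1: a concentrated kernel.* Let $K$ be the density proportional to $K_0(y/w)$, where
$$K_0(z)=\Big(\frac{\sin x}x\Big)^4\quad\text{at }x=\frac S4\sqrt{z^2-1}.$$
This is a power of the Fourier transform of the Kaiser window. The function $K$ is even, non-negative and entire of exponential type $T$. By the Paley–Wiener theorem, $K^*$ vanishes outside $[-T,T]$.

For $S\ge4$ and $|z|\ge1$, we have $K_0(z)\le\min\{1,(z^2-1)^{-2}\}$. For $|z|\le1/S$, we have $K_0(z)\ge ce^SS^{-4}$. Hence
$$\varepsilon_K:=\int_{|y|>w}|y|K(y)\,dy\le CwS^5e^{-S}=w\,T^{-(1+\eta)/(\alpha\beta)+o(1)}.$$
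In particular $K^*$ and $(K^*)'$ are bounded uniformly in $n$. Define $k$ by $k(-\infty)=0$ and $(k')^*(t)=K^*(t)/\xi^*(-t)$. Then $\mathbb Ek(y+\epsilon)=\int_{-\infty}^yK$. Carlson's inequality gives
$$\|k'\|_1\le e^{(\gamma+o(1))T^\kappa}=n^{(1-\eta)^\kappa/2+o(1)}.$$
So $\phi_n:=m^{-1/4}+\|k'\|_1n^{-1/2}\log n$ tends to zero faster than any power of $1/T$.

*Step 2: the estimator.* For $a<a'$, let $\Lambda(y)$ be the length of $[a,a']\cap(-\infty,y]$, and put
$$\hat\vartheta(a,a')=\frac1n\sum_j\int_a^{a'}k(Y_j-s)\,ds.$$
Its mean is $\mathbb E(\Lambda*K)(h(X))$. Since $\Lambda$ is non-decreasing and $1$-Lipschitz,
$$\Lambda(y-w)-\varepsilon_K\le(\Lambda*K)(y)\le\Lambda(y+w)+\varepsilon_K.\tag{17}$$
Retain a polynomial $P$ if it is $r$-monotone, $W(P)\le1$, and for all $a<a'$,
$$\mathbb P_m\Lambda(P^--w)-\varepsilon_K-(a'-a)\phi_n\le\hat\vartheta(a,a')\le\mathbb P_m\Lambda(P^++w)+\varepsilon_K+(a'-a)\phi_n.\tag{18}$$
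Let $\hat h(u)$ be the midpoint of the range of $P(u)$ over the retained polynomials. Put $\hat h(u)=0$ if this range is empty or unbounded.

Work on the event where $\|\hat F-F\|_\infty\le m^{-1/4}$ and the empirical distribution function of $\mathbf Y$ has uniform error at most $n^{-1/2}\log n$. Its probability tends to one uniformly over $\mathcal P$. Let $P_0$ be rational and within $r$ of $h$ on $B$. For large $n$, $W(P_0)\le1$. The functions $\Lambda(h\pm w)$ have total variation at most $a'-a$, and $P_0^-\le h\le P_0^+$. So (17) shows that $P_0$ is retained.

*Step 3: retained polynomials are close.* Suppose that $P_1$ and $P_2$ are retained and that $D:=\max_B|P_2-P_1|\ge2w+8r$. We may assume that $P_2-P_1=D$ at some point. Let $\eta'=r/(2w+8r)=\eta/(2+8\eta)$. By Markov's inequality, there is an interval $I=[x_0,x_1]\subset B$ of length $\eta'b/\ell_0$ on which
$$P_2-P_1\ge(1-\eta')D\ge2w+6r+\eta'D.$$
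Take $a=P_1(x_0)+r+w$ and $a'=P_2(x_1)-r-w$, so that $a'-a\le D+1$.

For $x\in I$, the interval $[P_1(x)+3r+w,\ P_2(x)-3r-w]$ has length at least $\eta'D$. By $r$-monotonicity it lies in $[a,a']$. It also lies between $P_1^+(x)+w$ and $P_2^-(x)-w$. Hence
$$\Lambda(P_2^--w)-\Lambda(P_1^++w)\ge\eta'D\quad\text{on }I.$$
This difference is non-negative outside $I$: its second term is zero for $x<x_0$, and its first term is maximal for $x>x_1$. By (18),
$$\eta'D\,\mathbb P_m\mathbf 1_I\le2\varepsilon_K+2(D+1)\phi_n.$$
Since $D\ge w$, this gives $\mathbb P_m\mathbf 1_I\le T^{-(1+\eta)/(\alpha\beta)+o(1)}$. But Assumption 2.1 gives
$$\mathbb P_m\mathbf 1_I\ge cb^{1/\beta}-2m^{-1/4}=T^{-1/(\alpha\beta)+o(1)}.$$
These bounds contradict each other for large $n$, uniformly over $\mathcal P$.

The retained values $P(u)$ therefore lie in an interval of length at most $2w+8r$, and one of them is within $r$ of $h(u)$. So $|\hat h(u)-h(u)|\le w+5r=(1+5\eta)w$. Letting $\eta\to0$ in the two bounds proves the theorem. ∎
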